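# Learning and Inference over Interacting Outputs: The Cost of Independent Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We study structured prediction with $c$ binary outputs, each decided by a $d$-dimensional linear classifier that reads up to $\Delta$ other outputs. Punyakanok, Roth, Yih and Zimak argued that independent training is preferable when the local tasks are separable, and left open the case of interacting classifiers. We settle the worst-case comparison for exact-match loss, up to a factor $\Delta+\log(cm)$, where $m$ is the sample size. We assume that for some weights the correct output is, up to a defect $\eta$, the only one that all classifiers accept.

For $d\ge3$ and $1\le\Delta\le c/2$, inference based training has minimax risk $\eta+cd/m$. Independent training followed by the usual additive inference has minimax risk $\sqrt{c\,2^\Delta(\eta+cd/m)}$. Both rates are capped at one. The square root arises exactly when the interaction graph has a directed cycle, and it persists on data that are both locally and globally separable.

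## 1 Introduction

Many decisions are easy once the neighboring decisions are known. The type of an entity helps determine its relations, and the relations help determine its type. A natural design gives each variable a classifier that reads some of the other variables, and then searches for an assignment that satisfies all the classifiers.

Such a system can be trained in three ways. The first fits each classifier with the other variables held at their correct values. This *teacher forcing* (TF) is used in pseudo-likelihood [Besag, 1975] and dependency networks [Heckerman *et al.*, 2000]. The second, *learning plus inference* (L+I), also trains the classifiers separately, but lets each use everything about its own features, including their values in incorrect contexts. The third, *inference based training* (IBT), trains them together, as in [Collins, 2002].

[Punyakanok *et al.*, 2005] compared L+I and IBT for classifiers that do not interact. They concluded that L+I wins under local separability, and asked for a corresponding comparison with interaction. Sequential interaction has since been studied closely in imitation learning [Ross and Bagnell, 2010; Foster *et al.*, 2024]. For cyclic interaction, particular local objectives are known to succeed under conditions on the distribution or the weights [Sontag *et al.*, 2010; Samdani and Roth, 2012; Koehler *et al.*, 2023]. General bounds for structured prediction [Cortes *et al.*, 2016; Bello *et al.*, 2019] do not distinguish separate from joint training. To our knowledge, no earlier result determines what the best independent method can achieve.

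In this paper we find the minimax risks, and the conclusion is reversed. Without cycles, teacher forcing is nearly optimal. One cycle makes it fail at every sample size in the worst case. A more careful independent method does learn. On separable data, however, any such method needs order $c^2d\,2^\Delta/\epsilon^2$ examples to reach error $\epsilon$ in the worst case, while about $cd/\epsilon$ suffice for IBT. On nearly separable data, a gap remains even with unlimited examples.

The closest technical work is [Goldwasser *et al.*, 2020], which gives square-root upper and lower bounds for a single classifier that may abstain under distribution shift. Our independent learner is a cost-sensitive variant of their Rejectron. Our hard problems hide a few positive points among many negative ones, a device familiar from that work and from reliable learning [Kivinen, 1995]. Those lower bounds do not apply directly here. There is no abstention or distribution shift, and the learners share a sample that jointly contains enough information for the fast rate. We must show that no choice of real-valued confidences lets inference recover that information.

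Section 2 defines the problem and Section 3 the learning schemes. Section 4 states the results. Section 5 constructs the hard problems, and Section 6 proves the bounds.

## 2 Background

An output is a vector $\mathbf y$ in a known constraint set $\mathcal C\subseteq\{0,1\}^c$, where $c\ge2$. The *interaction graph* $G$ is a directed graph on the outputs, without loops. Node $i$ has a set $\mathrm{pa}(i)$ of at most $\Delta$ parents. A *context* of $i$ assigns values to its parents, and a *local configuration* also assigns a value to $i$.

An input is $\mathbf x=(x_1,\dots,x_c)$. The *table* $x_i$ gives a feature vector $\Phi_i(x_i,\mathbf y_{\mathrm{pa}(i)},y_i)\in\mathbb R^d$ for each local configuration. A local classifier with weights $\mathbf w_i$ *prefers* the value of $y_i$ with the larger score $\mathbf w_i\cdot\Phi_i$, with ties going to $0$. It *vetoes* a local configuration, and every output extending it, if $y_i$ is not the preferred value. An output is *stable* if it lies in $\mathcal C$ and no classifier vetoes it.

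As in [Punyakanok *et al.*, 2005], inference maximizes a sum of local scores:

$$\hat{\mathbf y}=\operatorname*{argmax}_{\mathbf y'\in\mathcal C}\ \sum_{i=1}^c f_i(x_i,\mathbf y'). \tag{1}$$

Ties are broken by a fixed order. The learned $f_i$ may be arbitrary real-valued functions, so our lower bounds cover nonlinear scores and every method of local calibration. The *risk* is $\Pr[\hat{\mathbf y}\ne\mathbf y]$.

## 3 Learning

The sample consists of $m$ independent examples $(\mathbf x_t,\mathbf y_t)$ from a distribution $P$, and $\hat P$ is the empirical distribution. Learners know $G$, $\mathcal C$ and all numerical parameters, and may share random bits.

**Learning Local Classifiers:** An *L+I learner* computes $f_i$ from the ordered list $(x_{t,i},\mathbf y_t)_{t\le m}$. It thus uses node $i$'s whole table and the whole correct output, but not the other nodes' tables. A *TF learner* is an L+I learner that reads, during training, only the entries for the correct context.

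**Learning Global Classifiers:** An *IBT learner* may compute every $f_i$ from the entire sample.

Our algorithms return a *committee*, a finite set $A$ of local classifiers, each attached to a node. They set $f_i=-1$ if some member at node $i$ vetoes, and $f_i=0$ otherwise. If $\mathbf y$ is the only element of $\mathcal C$ that escapes a veto, then (1) returns it.

Let $\widehat{\mathrm{err}}(h)$ be the fraction of training outputs that $h$ vetoes, and put

$$\gamma=\frac2m\Big(1+\ln c+d\ln(2^{\Delta+1}m+1)\Big),\qquad \mathrm{cost}(h)=\widehat{\mathrm{err}}(h)+\gamma .$$

For a committee $A_i$ at node $i$, let $V(A_i)$ be the number of local configurations it vetoes, averaged over the training inputs.

> **Algorithm LocalCommittee** (run separately at each node $i$, with a parameter $\lambda>0$)
>
> 1. Start with $A_i=\emptyset$.
> 2. While some classifier $h$ at node $i$ satisfies $V(A_i\cup\{h\})-V(A_i)\ge\lambda\,\mathrm{cost}(h)$, add it to $A_i$.
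>
> (a) Without inference feedback

> **Algorithm GlobalCommittee**
>
> 1. At each node, list one classifier for each possible veto pattern on the training tables.
> 2. Over $\mu,\xi\ge0$, minimize $\sum_h\mathrm{cost}(h)\mu_h+\frac1m\sum_t\xi_t$ subject to
> $$\xi_t+\sum_{h\text{ vetoes }\mathbf y'\text{ at }\mathbf x_t}\mu_h\ge1\qquad\text{for all }t\text{ and }\mathbf y'\in\mathcal C\setminus\{\mathbf y_t\}.$$
> 3. Put each $h$ in $A$ independently with probability $\min(1,\kappa\mu_h)$, where $\kappa=2(c+\ln m)$.
>
> (b) With inference feedback

Figure 1: The local algorithm vetoes as much as it can afford. The global algorithm aims its vetoes at the competing outputs.

## 4 Claims

With interaction, local separability alone does not determine the output. If two nodes copy each other, then $00$ and $11$ are both stable, and the label could be a fair coin. We therefore measure the difficulty of a problem by the *defect*

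$$\sum_{i=1}^c P[\mathbf w_i\text{ vetoes }\mathbf y]\;+\;P[\text{some }\mathbf y'\ne\mathbf y\text{ is stable}].$$

Defect zero means that the local tasks are separable and determine the output. Without interaction it is just local separability. A distribution is *globally separable* if, for some weights, $\mathbf y$ is almost surely the unique maximizer of $\sum_i\mathbf w_i\cdot\Phi_i$ over $\mathcal C$.

Let $R_{\rm TF}(G)\ge R_{\rm L+I}(G)\ge R_{\rm IBT}(G)$ be the minimax expected risks of the three schemes. The worst case is over $\mathcal C$ and over distributions with $\mathbf y\in\mathcal C$ for which some weights have defect at most $\eta$. Throughout, $d\ge3$, $L=\Delta+\ln(cm)$, and $\lesssim$ hides absolute constants.

**Theorem 4.1** *For every $G$,*

$$\min\{1,\ \eta+cd/m\}\ \lesssim\ R_{\rm IBT}(G)\ \lesssim\ \eta+cdL/m .$$

*If $G$ is acyclic, the upper bound also holds for $R_{\rm TF}(G)$. For every $G$, GlobalCommittee attains the upper bound with an extra factor $c+\ln m$. For fixed $d$ and explicitly listed rational tables, it runs in polynomial time given an oracle for (1).*

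The main result concerns independent training.

**Theorem 4.2**

1. *For every $G$,*
$$R_{\rm L+I}(G)\lesssim\sqrt{c\,2^\Delta(\eta+cdL/m)}.$$
2. *Whenever $1\le\Delta\le c/2$, some graph $G$ has*
$$R_{\rm L+I}(G)\gtrsim\min\Big\{1,\sqrt{c\,2^\Delta(\eta+cd/m)}\Big\}.$$
3. *If $G$ has a directed cycle of length $\ell$, then*
$$R_{\rm L+I}(G)\gtrsim\min\Big\{1,\sqrt{\ell(\eta+\ell d/m)}\Big\}\qquad\text{and}\qquad R_{\rm TF}(G)\ge\tfrac12 .$$

*The lower bounds hold with $\mathcal C=\{0,1\}^c$. For $\eta=0$ they hold even among globally separable distributions.*

As $m\to\infty$, the worst-case error floors are of order $\eta$ for IBT and $\sqrt{c2^\Delta\eta}$ for L+I, capped at one. The last sentence of the theorem also gives a comparison with the IBT algorithm of [Punyakanok *et al.*, 2005].

**Corollary 4.3** *Consider globally separable problems of defect zero, with $1\le\Delta\le c/2$. The Perceptron with inference feedback, run until it strictly separates the sample, has expected risk $O(cd(c+\ln m)/m)$. For $\epsilon$ below an absolute constant, every L+I learner needs $\Omega(c^2d\,2^\Delta/\epsilon^2)$ examples to guarantee expected risk $\epsilon$.*

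At $\Delta=\lfloor c/2\rfloor$ this is an exponential advantage for IBT on locally separable data.

## 5 Synthetic Problems

Each example will have two candidate outputs, the correct one and a rival. Usually the rival is plainly wrong. Occasionally it is wrong only because of one hidden point in one table. The owner of that table sees this point often, but cannot tell when it mattered.

### 5.1 Checkers

Fix an even $n\ge2$, an integer $K\ge2$, and an integer $N\ge10nK$. Let $k=\lfloor d/3\rfloor$. There are $n$ special nodes, called *checkers*. Checker $j$ has hidden numbers $\theta_j(g)\in\{0,\dots,N-1\}$ for $g=1,\dots,k$.

Divide the first $3k$ coordinates into blocks of three. Block $g$ of $\mathbf w_j$ is $(\frac12-\theta_j(g)^2,\ 2\theta_j(g),\ -1)$. Let $\mathbf v(g,p)$ equal $(1,p,p^2)$ in block $g$ and zero elsewhere. Then

$$-\mathbf w_j\cdot\mathbf v(g,p)=(p-\theta_j(g))^2-\tfrac12 .$$

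All other nodes have weights $-\mathbf e_3$, so $\mathbf w_i\cdot\mathbf e_3=-1$ at every node. A *hard* preference in a context gives the preferred value the feature vector $0$, and gives the other value $(nN^2+1)\mathbf e_3$.

A checker has $K$ distinguished contexts, its *slots* $0,\dots,K-1$. Each slot has a designated *passing value* and holds one of three symbols:

- *pass*, a hard preference for the passing value;
- *fail*, a hard preference for the other value;
- a *point* $(g,p)$, which gives the passing value the features $-\mathbf v(g,p)$ and the other value $0$.

At a point, the checker prefers the passing value exactly when $p\ne\theta_j(g)$.

An example has a correct slot $a$ and a rival slot $b\ne a$. We use two graphs. In both, unused nodes have a hard preference for $0$, and all copying is by hard preferences.

**The cycle.** Here $K=2$, and the checkers lie on a directed cycle of length $\ell\ge n$. A node's slot and passing value both equal its predecessor's value. The other nodes of the cycle always pass, and any further edges are ignored. The candidates are the two outputs that are constant on the cycle.

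**The address graph.** Here $K=2^{\Delta-1}$. Two selector nodes copy each other. There are $\Delta-1$ address nodes, which read the first selector. By hard preferences, they spell $a$ if the selector equals a bit $s$, and spell $b$ otherwise. Each checker has an echo node that copies it, and the checker reads the address and its echo. If the echo is $1$, the checker has a hard preference for $0$. If the echo is $0$, it uses the addressed slot, with passing value $0$.

This graph has $\Delta+1+2n$ nodes and in-degree at most $\Delta$. Its wiring forces all checkers and echoes to $0$. That leaves two candidates, one for each selector value.

In either graph, a candidate is stable exactly when every checker prefers the passing value in its slot. If the correct candidate is stable, no output other than the two candidates is stable. On the cycle this holds because one node with value $a$ then forces all its successors to $a$.

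### 5.2 Distributions

Group the checkers into pairs, and let $\beta=10^{-6}$. An example is generated as follows.

1. Draw $g$, $a$, $s$ and offsets $u_1,\dots,u_n\in\mathbb Z_N$, uniformly and independently. A fair coin makes either all first members or all second members of the pairs *active*.
2. For each active $j$, at most one slot $b'\ne a$ satisfies $u_j+b'\equiv\theta_j(g)\pmod N$. If one does, then with probability $\beta$ checker $j$ raises the *alarm* $\omega_j=b'$. In all other cases $\omega_j=\text{none}$.
3. Let $T(u,a)$ have pass in slot $a$, and the point $(g,\,u+b'\bmod N)$ in each other slot $b'$. An active checker $j$ receives $T(u_j,a)$ if no *other* checker raises an alarm. Otherwise it receives pass in every slot.
4. If there is exactly one alarm $\omega_j$, the example is *critical* and $b=\omega_j$. The partner $j'$ of $j$ receives $T(u_{j'},b)$. The remaining inactive checkers receive pass in every slot.
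5. If the example is not critical, set $b=a+1\bmod K$. Every inactive checker receives pass in slot $a$ and fail elsewhere.

The label is the candidate with slot $a$. This defines the *noisy* distribution. The *clean* distribution adds one *repair*: if slot $a$ of the partner in step 4 holds $(g,\theta_{j'}(g))$, it is changed to pass.

The key property is that neither an active checker's table nor the label depends on that checker's own alarm.

**Lemma 5.1** *The probability $\pi$ of a critical example does not depend on $\theta$, and*
$$\frac{\beta nK}{8N}\le\pi\le\frac{nK}{2N}.$$
*The noisy distribution has defect at most $nK/N^2$. The clean distribution has defect zero and is globally separable.*

**Proof:** The active checkers raise alarms independently, each with probability $r=\beta(K-1)/N$. Hence $\pi=\frac n2r(1-r)^{n/2-1}$. Since $nr\le1$, the bounds follow.

The rival is always vetoed, either by a fail symbol or by the checker that raised the alarm. The correct candidate is vetoed only when a repair is called for. That event has probability $\pi/N$ and involves one checker. So the noisy defect is at most $2\pi/N$, and the clean defect is zero.

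For global separability, note that the correct output of a clean example has total score at least $0$. Each point contributes at most $N^2$, so any output that violates a hard preference has negative score. The rival either violates one or has score $-\frac12$.

The only remaining case is an output that is nonconstant on the cycle and obeys all hard preferences. It takes the non-passing value in some slot $a$, which must therefore hold a point. The example is then critical and unrepaired. In such an example this output scores at most $0$, while the correct output scores at least $\frac12$. ■

## 6 Bounds

### 6.1 Upper Bounds

We use a standard offset form of symmetrization (see [Liang *et al.*, 2015]).

**Lemma 6.1** *Assign an event $F_A$ to each committee $A$. Suppose that membership of $(\mathbf x,\mathbf y)$ in $F_A$ depends on $A$ only through the local configurations it vetoes at $\mathbf x$. Then every committee chosen from the sample satisfies*

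$$\mathbb E\,P(F_A)\le\mathbb E\big[3\hat P(F_A)+\gamma|A|\big]+1/m .$$

**Proof:** Draw a second sample of size $m$, and let $F_t,F'_t$ be the indicators of $F_A$ on the two samples. By Jensen's inequality and random swapping, $m\,\mathbb E\sup_A[P(F_A)-3\hat P(F_A)-\gamma|A|]$ is at most $\mathbb E\sup_AZ_A$, where

$$Z_A=\sum_t\big[2\sigma_t(F'_t-F_t)-F'_t-F_t\big]-m\gamma|A|$$

and the $\sigma_t$ are independent uniform signs. Fix both samples. Since $(F'_t-F_t)^2\le F'_t+F_t$, we have $\mathbb E_\sigma e^{Z_A/2}\le e^{-m\gamma|A|/2}$.

By Sauer's lemma, a single classifier has at most $c(2^{\Delta+1}m+1)^d=e^{m\gamma/2-1}$ veto patterns on these inputs, counting the choice of node. Summing over patterns and committee sizes $j$ gives

$$\mathbb E_\sigma\sup_Ae^{Z_A/2}\le\sum_{j\ge0}e^{-j}<e^{1/2}.$$

Hence $\mathbb E\sup_AZ_A\le1$. ■

Fix classifiers $h_1^*,\dots,h_c^*$ of defect at most $\eta$. Let $\eta_i=P[h_i^*\text{ vetoes }\mathbf y]$ and $\rho=\eta+c\gamma$. Then $\rho\lesssim\eta+cdL/m$.

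**Proof of Theorem 4.1:** Let $F_A$ be the event that $\mathbf y$ is not the unique unvetoed element of $\mathcal C$. Its probability bounds the risk. Choose one classifier per node so as to minimize

$$\sum_i\widehat{\mathrm{err}}(h_i)+\hat P[\text{at least two outputs are stable}]. \tag{2}$$

This quantity is at least $\hat P(F_A)$, and its expectation at $h^*$ is at most $\eta$. Lemma 6.1 bounds the expected risk by $3\eta+c\gamma+1/m$. If $G$ is acyclic, the second term of (2) always vanishes. The minimization then splits over the nodes and is a TF learner.

For GlobalCommittee, put weight one on the pattern of each $h_i^*$. Set $\xi_t=1$ when a wrong output is stable under $h^*$, and $\xi_t=0$ otherwise. This solution is feasible, so the expected optimum is at most $\rho$.

In an optimal solution, the fraction of examples with $\xi_t>\frac12$ is at most $\frac2m\sum_t\xi_t$. On any other example, some wrong output escapes the rounded committee with probability at most $2^ce^{-\kappa/2}\le1/m$. The expected total cost of the committee is at most $\kappa\sum_h\mathrm{cost}(h)\mu_h$. Lemma 6.1 now gives expected risk at most $3\kappa\rho+4/m$.

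For fixed $d$, the veto patterns can be listed in polynomial time. A violated constraint for example $t$ is found by $c$ calls to (1), each with a large bonus for disagreeing with $\mathbf y_t$ at one node. The ellipsoid method [Grötschel *et al.*, 1988] therefore solves the program in polynomial time. Rounding $\gamma$ and $\kappa$ up to nearby rationals affects only constants.

For the lower bound, ignore the edges. Use a fixed input, and flip one bit of its stable output with probability $\min(\eta,1)/2$. The defect is at most $\eta$, and every predictor errs with at least that probability.

Next, use inputs in which one node has a basis vector as its features for value $1$, and all other features vanish. These $cd$ inputs are shattered. A class of VC dimension $D\ge2$ has realizable minimax risk $\Omega(\min\{1,D/m\})$ [Haussler *et al.*, 1994], which gives the other term. ■

The second term of (2) uses no labels. The entire advantage of IBT in these bounds thus comes from discovering, through inference, where the classifiers leave the output ambiguous.

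**Proof of Theorem 4.2, part 1:** Let $B=2^{\Delta+1}$. Since $V\le B$, LocalCommittee stops with $\sum_{h\in A_i}\mathrm{cost}(h)\le B/\lambda$.

Let $F_{A_i}$ be the event that $A_i$ vetoes $\mathbf y$, or that $h_i^*$ vetoes some local configuration at $\mathbf x$ that $A_i$ does not. The stopping rule, applied to $h_i^*$, gives

$$\hat P(F_{A_i})\le\sum_{h\in A_i}\widehat{\mathrm{err}}(h)+\lambda\,\mathrm{cost}(h_i^*).$$

By Lemma 6.1,

$$\mathbb E\,P(F_{A_i})\le3B/\lambda+3\lambda(\eta_i+\gamma)+1/m .$$

Suppose that none of these $c$ events occurs, and that no wrong output is stable under $h^*$. Then $\mathbf y$ is the only unvetoed element of $\mathcal C$. So the expected risk is at most $\rho+3cB/\lambda+3\lambda\rho$. With $\lambda=\sqrt{cB/\rho}$, this is at most $7\sqrt{cB\rho}$ when $\rho\le1$. For $\rho>1$ the claim is trivial. ■

### 6.2 Lower Bounds

The local learners see the same examples in the same order, so they might try to coordinate through their scores. We first show that comparing a sum of scores with zero can barely detect weak correlation.

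The *maximal correlation* of two random variables is the supremum of the correlation between a function of one and a function of the other. We use the following theorem of [Witsenhausen, 1975]: if the pairs $(X_t,Y_t)$ are mutually independent, then the sequences $(X_t)$ and $(Y_t)$ have maximal correlation equal to the largest maximal correlation of a single pair.

**Lemma 6.2** *Let $U,U'$ be real random variables with finitely many values and maximal correlation at most $10^{-3}$. Making them independent, with the same marginals, changes $\Pr[U+U'>0]$ by at most $0.02$. The same holds for $\Pr[U+U'\ge0]$.*

**Proof:** Let $H$ be the distribution function of $U$. Using fresh randomness, draw $X$ uniformly between $H(U^-)$ and $H(U)$, and put $Y=H(-U')$. Then $X$ is uniform on $[0,1]$. Almost surely, $U+U'>0$ exactly when $X>Y$. The maximal correlation of $X$ and $Y$ is at most $10^{-3}$.

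Under independence the probability is $I=\int_0^1\Pr[Y<t]\,dt$. Let $J_l=(\frac{l-1}{100},\frac l{100}]$. The indicator of $X\in J_l$ has covariance at most $10^{-3}\cdot\frac1{10}\cdot\frac12$ in absolute value with any indicator of $Y$. Therefore

$$\Pr[X>Y]\le\sum_{l=1}^{100}\Pr\big[X\in J_l,\ Y<\tfrac l{100}\big]\le\frac1{100}\sum_{l=1}^{100}\Pr\big[Y<\tfrac l{100}\big]+0.005\le I+0.015 .$$

Using left endpoints gives $\Pr[X>Y]\ge I-0.015$. For the weak inequality, add a sufficiently small positive constant to $U$. ■

**Lemma 6.3** *Let $\theta$ be uniformly random. On the noisy distribution, every L+I learner has expected risk at least $0.4\pi$, for every $m$. The same holds on the clean distribution if $N^2\ge mK/k$.*

**Proof:** Condition on the test example being critical, and on its value of $g$ and its pair of checkers, say $1$ and $2$. This leaves $\theta$ uniform. Fix all of $\theta$ except $\theta_1(g)$ and $\theta_2(g)$.

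*The test input is symmetric.* Consider the input $\mathbf x$ before any repair, and let $z\in\{1,2\}$ be the checker that raised the alarm. For $j=1,2$, let $a_j$ be the slot in which checker $j$ holds pass, and let $(g,p_j)$ be the point in its slot $a_{3-j}$.

The input is determined by $a_1,a_2,p_1,p_2$ and, in the address graph, the selector value that leads to $a_1$. Given $z$, the slots form a uniform ordered pair of distinct slots, and the selector value is uniform. Also $p_z=\theta_z(g)$, while $p_{3-z}$ is independently uniform. After averaging over $\theta_1(g)$ and $\theta_2(g)$, it follows that $z$ is a fair coin independent of $\mathbf x$. The correct slot is $a_z$.

Let $q_\theta(\mathbf x)$ be the probability, over training, that (1) ranks the candidate with slot $a_1$ above the one with slot $a_2$. We will find a function $q$, not depending on $\theta_1(g)$ or $\theta_2(g)$, such that

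$$|q_\theta(\mathbf x)-q(\mathbf x)|\le0.04+\beta \tag{3}$$

for all such $\mathbf x$ and all values of these two numbers.

*Decoupling the alarms.* Fix $\theta$ and $\mathbf x$. Condition on the learners' random bits and on all randomness in the sample, except the pairs $(u_{1,t},\omega_{1,t})$ from examples in which checker $1$ is active. These pairs remain independent.

By the construction, checker $1$'s training data are now a function of the offsets $(u_{1,t})$ alone. The training data of all other nodes are a function of the alarms $(\omega_{1,t})$ alone. The score difference between the two test candidates is therefore $U+U'$, where $U$ is a function of the offsets and $U'$ is a function of the alarms.

In one example, the alarm $\omega$ equals a fixed function $\omega^\circ(u)$ with probability $\beta$, and is none otherwise. Take any real function $\psi$, shifted so that $\psi(\text{none})=0$. Then

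$$\operatorname{Var}\,\mathbb E[\psi(\omega)\mid u]=\beta^2\operatorname{Var}\psi(\omega^\circ),\qquad\operatorname{Var}\psi(\omega)\ge\beta\operatorname{Var}\psi(\omega^\circ).$$

Each pair thus has maximal correlation at most $\sqrt\beta=10^{-3}$. By Witsenhausen's theorem, so do $U$ and $U'$.

By Lemma 6.2, we change $q_\theta(\mathbf x)$ by at most $0.02$ if checker $1$ instead draws its alarms independently of its offsets, choosing each $b'\ne a$ with probability $\beta/N$. The same argument then applies to checker $2$, at a further cost of $0.02$.

*Removing the repairs.* In the noisy case, the modified training process no longer involves $\theta_1(g)$ or $\theta_2(g)$, and it defines $q$. In the clean case, it involves them only through repairs at these two checkers for this value of $g$. Such a repair occurs in the sample with probability at most

$$\frac{mr}{kN}\le\frac{\beta mK}{kN^2}\le\beta .$$

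Omitting these repairs defines $q$ and proves (3).

A correct prediction must rank the correct candidate above the rival. By the symmetry above and (3), this has probability at most $\frac12+0.04+\beta+\frac1N$, where the last term allows for a repair of the test example. Since $N\ge40$, the total is below $0.6$. ■

**Proof of Theorem 4.2, parts 2 and 3:** Apply Lemmas 5.1 and 6.3 to the clean distribution with $N=\max\{10nK,\lceil\sqrt{mK/k}\,\rceil\}$. For some $\theta$, the expected risk is

$$\Omega(nK/N)=\Omega\big(\min\{1,\ n\sqrt{Kd/m}\}\big).$$

This distribution has defect zero and is globally separable.

If $\eta>0$, also use the noisy distribution with $N=\max\{10nK,\lceil\sqrt{nK/\eta}\,\rceil\}$. Its defect is at most $\eta$, and it gives risk $\Omega(\min\{1,\sqrt{nK\eta}\})$. Taking the larger bound,

$$R_{\rm L+I}(G)\gtrsim\min\Big\{1,\sqrt{nK(\eta+nd/m)}\Big\}.$$

For part 3, use the cycle with $n=2\lfloor\ell/2\rfloor$. For part 2 with $\Delta\le4$, a cycle through all $c$ nodes suffices. For $\Delta\ge5$, use the address graph with $n=2\lfloor(c-\Delta-1)/4\rfloor$. It fits on $c$ nodes, and $n\ge c/10$.

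It remains to bound $R_{\rm TF}$. Use the cycle with $n=2$, and condition the clean distribution on the example being critical. It is still globally separable with defect zero. Before repairs, the correct contexts hold only pass symbols and uniformly random points, so a TF learner's data are independent of $\theta$. A repair occurs in the sample or the test example with probability at most $(m+1)/N$. By the symmetry of the test input, the success probability is at most $\frac12+(m+1)/N$. Let $N\to\infty$. ■

**Proof of Corollary 4.3:** On $2m$ examples, the event that $\mathbf y$ is not the strict maximizer is determined by at most $2^{c+1}m$ halfspaces in $\mathbb R^{cd}$. It therefore has at most $\Pi=(2^{c+1}m+1)^{cd}$ patterns. This is the counting argument of [Punyakanok *et al.*, 2005, Corollary 6.4]. The calculation in Lemma 6.1, without the size penalty, gives expected risk at most $2\ln\Pi/m$ for any weights that strictly separate the sample. The L+I bound is part 2 of Theorem 4.2 with $\eta=0$. ■

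Some restriction on inference, such as (1), is necessary when the learners share a sample. Otherwise each could encode its training data in its scores, and inference could carry out joint training. If each node has its own independent sample, the lower bounds hold for *every* inference rule. Indeed, decoupling the alarms leaves the law of each single node's data unchanged, so Lemma 6.2 is then unnecessary.

## 7 Conclusion

For interacting linear classifiers that nearly determine the output, the minimax comparison depends on whether the interaction graph has a cycle. Without one, teacher forcing nearly matches joint training. With one, the best independent risk decays only as the square root of $\eta+d/m$, and it can be exponentially larger in the number of outputs that each classifier reads.

These are worst-case results for exact-match loss. They leave a gap of $L$ in the IBT risk and $\sqrt L$ in the L+I risk, and they do not give the exact dependence on each individual cyclic graph. We also do not know whether the extra factor $c+\ln m$ of GlobalCommittee can be removed in polynomial time.
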